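# The Statistical Price of Deterministic Classification Beyond Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Khim showed that stochastic thresholds suffice to optimize any monotone function of the confusion matrix. For Lipschitz measures, they also showed that tuning the threshold on $n$ samples costs about $n^{-1/2}$. We determine what remains of this guarantee when the learner must return a deterministic classifier and is compared only with the best deterministic classifier. The learner is given the positive-class probability $\pi$ and a correct ranking of the inputs, and the covariate distribution may have atoms.

Our first result is a dichotomy for fixed $\pi$ and twice continuously differentiable measures with nonvanishing partial derivatives. The minimax regret is of order $n^{-1/2}$ if randomization never improves the measure, and of order $n^{-3/7}$ if it ever does. Our second result concerns measures of smoothness $s\in[1,2]$ when the regression function is at most a constant multiple of $\pi$. The regret is then at most of order $n^{-s/3}+(n\pi)^{-(s+1)/(2s+3)}$, and explicit measures attain this rate up to constants. For worst-class accuracy, a regret of order $n^{-1/3}$ is unavoidable even if the regression function is known and a deterministic classifier is Bayes optimal.

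## 1 Introduction

Imbalanced classification is usually evaluated by a nonlinear function of the confusion matrix. Singh and Khim (2022), cited below as [SK], proved that for every such monotone measure it suffices to threshold the regression function and randomize at the threshold. For Lipschitz measures, their Corollary 8 bounds the cost of choosing this threshold from data by $O(\sqrt{\log n/n})$.

Random predictions are hard to audit and treat identical inputs differently, so [SK] close by pointing to derandomization. Their Example 4 shows that a deterministic classifier cannot always match a stochastic one. One might still hope to concede this gap and learn the best *deterministic* classifier at the same rate.

This paper shows that the hope fails, and by how much. To isolate the tuning step, we give the learner a correct ranking of the inputs. There are two main contributions. First, Section 4 classifies smooth, strictly monotone measures: the deterministic minimax exponent is $3/7$ for those that ever benefit from randomization, and $1/2$ for all others. Second, Section 5 gives matching upper and lower bounds in terms of the smoothness of the measure and the degree of Uniform Class Imbalance. The table lists three consequences. In each column, regret is measured against the best classifier of the same kind.

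| Measure | Stochastic regret | Deterministic regret |
|---|---|---|
| Accuracy or $F_\beta$, with $\pi$ fixed | $O(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $\mathrm{TPR}\cdot\mathrm{TNR}$ | $O((n\pi)^{-1/2})$ | $\Theta((n\pi)^{-3/7})$ |
| $\min(\mathrm{TPR},\mathrm{TNR})$ | $O((n\pi)^{-1/2})$ | $\Theta(n^{-1/3}+(n\pi)^{-2/5})$ |

Here TPR and TNR are the true positive and true negative rates. The last two rows assume that $n\pi\ge1$ and that the regression function is $O(\pi)$.

## 2 Related Work

### 2.1 Guarantees for General Performance Measures

Koyejo et al. (2014) and Narasimhan et al. (2014) proved consistency of plug-in thresholds. Rates were obtained by Yan et al. (2018) under a continuity assumption, by Chzhen (2019) for the F-score, and by Della Vecchia (2026) for linear-fractional measures. These results concern settings where a deterministic threshold is optimal. Narasimhan et al. also gave a three-point example where the best deterministic classifier is not a threshold.

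Aghbalou et al. (2023) bounded the balanced risk in terms of $n\pi$. Kalan and Kpotufe (2024) classified distribution-free Neyman–Pearson rates relative to a VC class. Our benchmark is the class of all measurable classifiers.

### 2.2 Derandomization

For atomless distributions, randomization can be removed exactly (Dvoretzky et al., 1951). With atoms, Cotter et al. (2019) bounded how well a deterministic classifier can imitate a stochastic one. That is an approximation error, which our benchmark removes.

Larsen et al. (2024) showed that derandomizing multi-distribution learning is computationally hard. Noarov and Roth (2026) showed that deterministic multicalibration and omniprediction need no extra samples, up to logarithms. Lu et al. (2026) proved lower bounds specific to deterministic predictors for calibrated multiaccuracy. Those problems involve many distributions or tests, whereas ours involves one function of two error rates. We know of no earlier minimax rates for it.

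Treating heavy atoms separately is a familiar device in this literature, and Noarov and Roth also use the lexicographic order.

## 3 Setup and Notation

Let $\mathcal X=[0,1]^d$ carry the lexicographic order $\preceq$. One may view the first coordinate as a score and the others as features that break ties. Nothing below depends on $d$. A set $U$ is an *upper set* if $x\in U$ and $x\preceq x'$ imply $x'\in U$.

Write $\eta(x)=\mathbb P[Y=1\mid X=x]$. For $0<\pi\le1/2$ and $2\le B\le1/\pi$, define
$$\mathcal P(\pi,B)=\{P:\ \mathbb P[Y=1]=\pi,\ \ \eta\text{ is nondecreasing},\ \ \eta\le B\pi\}.$$
The covariate distribution is unrestricted, and the learner knows $\pi$ and $B$. In $\mathcal P_\pi:=\mathcal P(\pi,1/\pi)$, the bound on $\eta$ is vacuous. Fixing $B$ and letting $\pi\to0$ gives Uniform Class Imbalance in the sense of [SK].

A stochastic classifier is a measurable map $f:\mathcal X\to[0,1]$. A deterministic classifier is the indicator of a Borel set $S$. The false and true positive rates of $f$ form the point
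$$\theta(f)=(u,v)=\big(\mathbb E[f(X)\mid Y=0],\ \mathbb E[f(X)\mid Y=1]\big).$$
Given $\pi$, this point determines the confusion matrix. A *confusion matrix measure* (CMM) in the sense of [SK] is then a function $M:[0,1]^2\to\mathbb R$ that is nonincreasing in $u$ and nondecreasing in $v$.

The deterministic minimax regret is
$$\mathcal R_n^{\rm det}(M,\mathcal P)=\inf_{\hat S}\ \sup_{P\in\mathcal P}\Big\{\sup_S M(\theta(S))-\mathbb E\,M(\theta(\hat S))\Big\},$$
where $\hat S$ is computed from $n$ independent samples. Training may be randomized. Define $\mathcal R_n^{\rm sto}$ in the same way, with stochastic classifiers as both output and benchmark.

## 4 Optimal Deterministic Classification

### 4.1 The Stochastic Benchmark

Theorem 3 of [SK] states that, for any CMM, every stochastic classifier is matched or beaten by one of the form $p\,1\{\eta=t\}+1\{\eta>t\}$. The following is a routine consequence.

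**Proposition 1.** *If $M$ is $L$-Lipschitz, then $\mathcal R_n^{\rm sto}(M,\mathcal P_\pi)\le CL/\sqrt{n\pi}$ for an absolute constant $C$.*

### 4.2 A Dichotomy for Smooth Measures

**Definition 2.** A CMM *benefits from randomization* if $\sup_fM(\theta(f))>\sup_SM(\theta(S))$ for some $P\in\mathcal P_\pi$.

This property does not involve sampling, yet it determines the learning rate.

**Theorem 3.** *Fix $\pi\in(0,1/2]$. Let $M\in C^2([0,1]^2)$ satisfy $\partial_uM<0<\partial_vM$ on $[0,1)\times(0,1]$. Then, as $n\to\infty$,*
$$\mathcal R_n^{\rm det}(M,\mathcal P_\pi)\asymp\begin{cases}n^{-3/7}&\text{if $M$ benefits from randomization,}\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

**Example 4.** Accuracy and $F_\beta$ are linear-fractional, so on any segment they are maximized at an endpoint. They therefore have exponent $1/2$. The measure $\mathrm{TP}\cdot\mathrm{TN}=\pi(1-\pi)v(1-u)$, used in the first experiment of [SK], benefits from randomization when $X$ is constant. It has exponent $3/7$.

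Theorem 3 is proved in Appendix C. Informally, the exponent arises as follows. Take $m$ atoms of almost equal mass, arranged so that every deterministic classifier misses the ideal operating point by order $1/m$. At that distance, $M$ has slope of order $1/m$ along the ROC curve. An atom that is heavier by a fraction $1/m$ therefore compensates for a value of $\eta$ that is lower by $m^{-2}$.

If the masses decrease along the ranking, all atoms can be made almost equally attractive. Neighboring values of $\eta$ then differ by $m^{-3}$, and perturbations of this size change the best subset without changing the ranking. They are hidden by noise when $m^{-3}\approx\sqrt{m/n}$. This gives $m\approx n^{1/7}$ and regret $n^{-3/7}$.

## 5 Minimax Rates under Uniform Class Imbalance

### 5.1 Upper Bounds

**Definition 5 (Smoothness).** A CMM is *$(1,L)$-smooth* if it is $L$-Lipschitz. For $s\in(1,2]$, it is *$(s,L)$-smooth* if, in addition, its gradient is $(s-1)$-Hölder with constant $L$.

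Call $(\mu,z)$ a *pair* if $\mu$ is a probability measure on $\mathcal X$, the function $z:\mathcal X\to[0,B]$ is nondecreasing, and $\int z\,d\mu=1$. Pairs describe the members of $\mathcal P(\pi,B)$ through $P_X=\mu$ and $\eta=\pi z$. For a finite set $H$, let
$$\mathcal S_H=\{A\cup(U\setminus H):\ A\subseteq H,\ U\text{ an upper set}\}.$$
A *best set* for a pair maximizes $M(\theta(S))$ over $\mathcal S_H$, with ties broken in favor of the largest true positive rate. One exists because every sequence in $\mathcal S_H$ has a subsequence converging pointwise to a member of $\mathcal S_H$.

**Definition 6 (Isotonic Knapsack Classifier).** Split $2n$ samples into two halves.

1. Let $H$ be the set of points with empirical frequency at least $n^{-1/3}$ in the first half.
2. Let $\hat\mu$ be the empirical covariate distribution of the second half. Let $g$ be the isotonic regression of $Y/\pi$ on this half, truncated above at $B$ and extended monotonically to $\mathcal X$.
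3. Put $\rho=\int g\,d\hat\mu$. Set $\hat z=g/\rho$ if $\rho\ge1$, and $\hat z=g+\frac{1-\rho}{B-\rho}(B-g)$ otherwise.
4. Return a best set $\hat S$ for the pair $(\hat\mu,\hat z)$.

In Step 4, it suffices to find the largest fitted true positive rate for each possible number of selected sample points. The knapsack dynamic program does this in $O(n^2)$ operations.

The guarantee also allows an imperfect ranking. Define
$$\operatorname{err}(P)=\inf\big\{\mathbb E|\eta(X)/\pi-z(X)|:\ (P_X,z)\text{ is a pair}\big\},$$
which vanishes on $\mathcal P(\pi,B)$.

**Theorem 7.** *Let $M$ be an $(s,L)$-smooth CMM with $s\in[1,2]$. For every $P$ with $\mathbb P[Y=1]=\pi$,*
$$\sup_SM(\theta(S))-\mathbb E\,M(\theta(\hat S))\le C\Big(n^{-s/3}+(n\pi)^{-\frac{s+1}{2s+3}}+\operatorname{err}(P)\Big),$$
*where $C$ depends only on $L$ and $B$.*

Suppose that $\eta\le B\pi$ and that the first coordinate is the output of an independently trained regressor $\hat\eta$. Truncating and normalizing $\hat\eta/\pi$ as in Steps 2 and 3 gives $\operatorname{err}(P)\le2\,\mathbb E|\hat\eta(X)-\eta(X)|/\pi$. Thus Theorem 7 is a deterministic counterpart of [SK, Corollary 8], and it needs no margin condition.

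### 5.2 Lower Bounds

The lower bounds apply when a level curve of $M$ touches the middle of a straight piece of some ROC curve.

**Definition 8 (Contact of Order $s$).** Let $\theta^\star,a\in\mathbb R^2$. Suppose the polygonal path through $(0,0)$, $\theta^\star-a$, $\theta^\star+a$, $(1,1)$ has edge vectors with positive coordinates and strictly decreasing slopes. Put
$$G(\tau,\sigma)=M\big(\theta^\star+\tau a+(0,\sigma)\big)-M(\theta^\star).$$
We say that $M$ has a *contact of order $s$* with this path if the following hold.

- **(C1)** $\theta^\star$ is the unique maximizer of $M$ on the part of $[0,1]^2$ on or below the path.
- **(C2)** $G$ is quasiconcave near the origin, and $-G(\tau,0)\asymp|\tau|^s$ as $\tau\to0$.
- **(C3)** On some wedge $\{-c_0<\tau<0,\ |\sigma|<c_0|\tau|\}$, the function $G$ is $C^2$, with $G_\sigma\asymp1$, $G_\tau(\tau,0)\asymp|\tau|^{s-1}$ and $\|\nabla^2G\|=O(|\tau|^{s-2})$.

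**Example 9.** Take $\theta^\star=(0.4,0.6)$ and $a=(0.1,0.1)$. The first slope is $5/3$, and $\sigma\le0$ on and below the path.

The $s$-smooth measure $M_s(u,v)=v+1-u-|u+v-1|^s/s$ has $G=\sigma-|\tau/5+\sigma|^s/s$. This is a contact of order $s$, with $c_0=0.1$. Note that $M_1=2\min(\mathrm{TPR},\mathrm{TNR})$.

The measure $v(1-u)=\mathrm{TPR}\cdot\mathrm{TNR}$ has $G=-\tau^2/100+\sigma(0.6-\tau/10)$, which is a contact of order $2$.

**Theorem 10.** *Let $M$ be a Lipschitz CMM with a contact of order $s\in[1,2]$, and let $B_0$ exceed the first slope of the path. There is $c>0$ such that the following hold whenever $n\pi\ge1$ and $B\ge\min(B_0,1/\pi)$.*

*(a) $\mathcal R_n^{\rm det}(M,\mathcal P(\pi,B))\ge c\,n^{-s/3}$. This holds already on a family of distributions that share one regression function, and for each of which a deterministic classifier is optimal among all stochastic classifiers.*

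*(b) $\mathcal R_n^{\rm det}(M,\mathcal P(\pi,B))\ge c\,(n\pi)^{-(s+1)/(2s+3)}$. This holds already on a family of distributions that share the law of $X$ given $Y=0$.*

Theorems 7 and 10 are proved in Appendices A and B. With Example 9, they give the exact rate.

**Corollary 11.** *Let $M=M_s$ with $s\in[1,2]$, or let $M=\mathrm{TPR}\cdot\mathrm{TNR}$ and $s=2$. For $n\pi\ge1$,*
$$\mathcal R_n^{\rm det}(M,\mathcal P(\pi,B))\asymp n^{-s/3}+(n\pi)^{-\frac{s+1}{2s+3}},$$
*with constants depending only on $s$ and $B$.*

**Discussion.** The first term is the cost of learning the masses of the atoms, which uses all $n$ samples. The second is the cost of learning their class probabilities, which is limited by the number of positive samples. For fixed $\pi$, the first term dominates when $s<\sqrt{3/2}$ and the second when $s>\sqrt{3/2}$. For worst-class accuracy, imbalance leaves the rate unchanged until $\pi$ falls below $n^{-1/6}$.

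## 6 Conclusions

The tuning guarantee of [SK] cannot in general be extended to deterministic classifiers, even with a deterministic benchmark and a perfect ranking. Among the measures covered by Theorem 3, it extends exactly when randomization is useless at the population level.

These are worst-case statements, and the hard distributions are discrete and depend on $n$. If $P_X$ is atomless, upper sets attain every point of the ROC curve, so the rate of Proposition 1 is available deterministically. Sharp dependence on $\pi$ when $\eta/\pi$ is unbounded remains open, as does the multiclass case.

## Appendix A: Upper Bounds

Write $N=n\pi$, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable. Constants $C$ depend only on $L$ and $B$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the following form. Over a family of sets totally ordered by inclusion, the largest error of an $n$-sample empirical measure has $L^2$ norm $O(n^{-1/2})$.

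### A.1 Proof of Proposition 1

By [SK, Theorem 3], it suffices to compete with mixtures of two upper sets. Maximize $M$ over these mixtures, using the two empirical class-conditional distributions (chosen arbitrarily for an empty class).

Given that class $y$ has $n_y$ samples, DKW bounds the expected uniform error of its rate by $O((1+n_y)^{-1/2})$. Since $\mathbb E(1+n_y)^{-1}\le1/N$, the regret is $O(LN^{-1/2})$. ∎

### A.2 Structure of Best Sets

For a pair $(\mu,z)$,
$$\theta(S)=\int_S\psi(z)\,d\mu,\qquad\psi(t)=\Big(\frac{1-\pi t}{1-\pi},\ t\Big).$$
The map $\psi$ is affine, with derivative $\psi'=(-\pi/(1-\pi),1)$, and it is bounded by $C$ on $[0,B]$. Write $\nu(S)=\int_Sz\,d\mu$ for the true positive rate. Decreasing $\mu(S)$ or increasing $\nu(S)$ cannot decrease $M(\theta(S))$.

Let $D=\nabla M$ if $s>1$, and $D=0$ if $s=1$. In both cases $D\cdot\psi'\ge0$ and
$$|M(\theta')-M(\theta)-D(\theta)\cdot(\theta'-\theta)|\le L|\theta'-\theta|^s.\tag{1}$$

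The first lemma is the exchange argument behind the Neyman–Pearson lemma and the greedy knapsack bound of Dantzig (1957).

**Lemma 12.** *Let $S$ be Borel and $K$ finite. There are upper sets $U_0\subset U_1$ differing in one point, and numbers $\lambda\in[0,1]$ and $t\in[0,B]$, such that the sets $S_i=(S\cap K)\cup(U_i\setminus K)$ satisfy $\mu(S_0)\le\mu(S)$ and*
$$(1-\lambda)\theta(S_0)+\lambda\theta(S_1)=\theta(S)+\Delta\psi',\qquad\Delta:=\int_{S\triangle S_0}|z-t|\,d\mu.\tag{2}$$

*Proof.* Choosing one coordinate at a time, find $b\in\mathcal X$ such that $U_0=\{x\succ b\}$ and $U_1=\{x\succeq b\}$ satisfy
$$\mu(U_0\setminus K)\le\mu(S\setminus K)\le\mu(U_1\setminus K).$$
Put $t=z(b)$, and choose $\lambda$ so that $f=(1-\lambda)1_{S_0}+\lambda1_{S_1}$ has integral $\mu(S)$. Then
$$\int(f-1_S)\psi(z)\,d\mu=\psi'\int(f-1_S)(z-t)\,d\mu=\Delta\psi',$$
because $f=1_{S_0}$ away from $b$, while $z\ge t$ on $S_0\setminus S$ and $z\le t$ on $S\setminus S_0$. ∎

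**Lemma 13.** *Let $H$ be finite, let $h=\sup_{x\notin H}\mu\{x\}$, and let $S$ be a best set for $(\mu,z)$. Put $\ell(y)=D(\theta(S))\cdot\psi(y)$, an affine function with slope $\ell'\in[0,C]$.*

*(a) Every Borel set $S'$ satisfies $M(\theta(S'))\le M(\theta(S))+Ch^s$.*

*(b) For $w>0$, apply Lemma 12 to $S$ with $K=\{x\in H:\mu\{x\}>w\}$. Then $|K|\le1/w$, $\Delta\le B(w+h)$ and $\ell'\Delta\le C(w+h)^s$.*

*(c) If $x\in H$ and $\mu\{x\}>0$, then $0\le\ell(z(x))_+-1_S(x)\ell(z(x))\le C\mu\{x\}^{s-1}$.*

*Proof.* (a) Apply Lemma 12 to $S'$ with $K=H$, and let $\bar\theta$ be the point in (2). Monotonicity gives $M(\bar\theta)\ge M(\theta(S'))$. Both $\theta(S_i)$ lie within $Ch$ of $\bar\theta$. Expanding at $\bar\theta$ by (1), the linear terms cancel, so
$$(1-\lambda)M(\theta(S_0))+\lambda M(\theta(S_1))\ge M(\bar\theta)-Ch^s.$$
Both $S_i$ belong to $\mathcal S_H$, so the left side is at most $M(\theta(S))$.

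(b) Again $S_0,S_1\in\mathcal S_H$, and now $\mu(S_1\setminus S_0)\le w+h$. Since $\mu(S_0)\le\mu(S)$, the definition of a best set forces $\nu(S_0)\le\nu(S)$. The second coordinate of (2) then gives
$$\Delta\le\nu(S_1\setminus S_0)\le B(w+h).$$
Hence both $\theta(S_i)$ lie within $C(w+h)$ of $\theta(S)$. Expanding at $\theta(S)$ and using optimality gives $0\ge\ell'\Delta-C(w+h)^s$.

(c) Changing the prediction at $x$ stays within $\mathcal S_H$. By (1) and optimality, $\ell(z(x))\le C\mu\{x\}^{s-1}$ if $x\notin S$, and $-\ell(z(x))\le C\mu\{x\}^{s-1}$ if $x\in S$. ∎

### A.3 A Localized Bound for Isotonic Regression

The usual global error $N^{-1/3}$ is too large for our purpose. By Lemma 13(b), we mainly need accuracy near one level $t$, but that level depends on the data. Part (c) below is therefore uniform in $t$. Its starting point, the min–max formula combined with a martingale inequality, is standard (see Zhang, 2002).

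**Lemma 14.** *Draw $n$ samples from a pair $(\mu,z)$, with empirical covariate distribution $\hat\mu$. Let $\tilde z$ be the isotonic regression of $Y/\pi$, truncated above at $B$, and put $e=\tilde z-z$. Conditionally on the covariates:*

*(a) $\big\|\sup_U|\int_Ue\,d\hat\mu|\big\|_2\le CN^{-1/2}$, where $U$ ranges over upper sets.*

*(b) $\|e(x)\|_2\le C(N\hat\mu\{x\})^{-1/2}$ at every sample point $x$.*

*(c) $\big\|\sup_{t\in\mathbb R}\int(|e|-w|z-t|)_+\,d\hat\mu\big\|_2\le C(wN)^{-1/2}$ for $0<w\le1$.*

*Proof.* Sort the sample by its covariates and put $\xi_j=Y_j/\pi-z(X_j)$. These variables are independent and centered, with $\mathbb E\xi_j^2\le B/\pi$ and $\mathbb E\xi_j^4\le B/\pi^3$.

Let $z^{\rm iso}$ be the untruncated fit. We use two standard descriptions of it (Robertson et al., 1988). Its cumulative sums form the greatest convex minorant of the cumulative sums of the responses, with tied covariates pooled. Also,
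$$z^{\rm iso}(x)=\min_{b\succeq x}\max_{a\preceq x}\operatorname{Av}[a,b]=\max_{a\preceq x}\min_{b\succeq x}\operatorname{Av}[a,b],$$
where $a,b$ are sample points and $\operatorname{Av}[a,b]$ is the mean response on $[a,b]$.

(a) Put $\Gamma_0=\max_k|\frac1n\sum_{j\le k}\xi_j|$. Doob's inequality gives $\|\Gamma_0\|_2\le CN^{-1/2}$. The cumulative sums of $z(X_j)$ are convex, so the minorant lies within $n\Gamma_0$ of them. Hence $|\int_U(z^{\rm iso}-z)\,d\hat\mu|\le2\Gamma_0$ for every upper set $U$. Taking $U=\{z^{\rm iso}>B\}$ shows that truncation changes each integral by at most a further $2\Gamma_0$.

(b) Let $\Sigma_l$ be the sum of $l$ consecutive $\xi_j$, starting at a fixed index and running in either direction. For $l\pi\ge1$, the moment bounds give $\|\Sigma_l\|_4\le C\sqrt{l/\pi}$. Applying Doob's inequality on dyadic ranges of $l$ yields
$$\Big\|\min\Big\{B,\ \max_{l\ge r}|\Sigma_l|/l\Big\}\Big\|_4\le C(\pi r)^{-1/2}.$$
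For $\pi r<1$, this bound is trivial.

Let $I$ be an order interval on which $z$ varies by at most $\epsilon$. Suppose it contains $k$ observations, of which $X_j$ is the $r$th. Take $b$ to be the last of them in the min–max formula, and $a$ to be the first in the max–min formula. This gives
$$\big\|(|e(X_j)|-\epsilon)_+\big\|_4\le C(\pi r)^{-1/2}+C(\pi(k+1-r))^{-1/2}.\tag{3}$$
Part (b) is the case $I=\{x\}$, $\epsilon=0$, $r=\lceil k/2\rceil$.

(c) For integers $i,k\ge0$, define
$$\epsilon_i=2^i(wN)^{-1/2},\qquad I_{i,k}=\{k\epsilon_i\le z<(k+1)\epsilon_i\},\qquad W_{i,k}=\int_{I_{i,k}}(|e|-\epsilon_i)_+^{4/3}\,d\hat\mu.$$
By (3) and Minkowski's inequality, $\|W_{i,k}\|_3\le C\hat\mu(I_{i,k})^{1/3}N^{-2/3}$. Therefore $\mathbb E\sum_kW_{i,k}^3\le CN^{-2}$.

Fix $t$. Each point has a unique $i\ge0$ with $w|z-t|+2\epsilon_0\in[2\epsilon_i,4\epsilon_i)$. At that point,
$$(|e|-w|z-t|)_+\le2\epsilon_0+(|e|-2\epsilon_i)_+\le2\epsilon_0+\epsilon_i^{-1/3}(|e|-\epsilon_i)_+^{4/3}.$$
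Points with index $i$ satisfy $|z-t|<4\epsilon_i/w$, so they meet at most $10/w$ of the intervals $I_{i,k}$. Hölder's inequality gives
$$\int(|e|-w|z-t|)_+\,d\hat\mu\le2\epsilon_0+\sum_{i\ge0}\epsilon_i^{-1/3}(10/w)^{2/3}\Big(\sum_kW_{i,k}^3\Big)^{1/3}.$$
The right side does not depend on $t$. Its $L^3$ norm is at most $2\epsilon_0+C\epsilon_0^{-1/3}(wN)^{-2/3}\le C\epsilon_0$. ∎

### A.4 Proof of Theorem 7

The claim is trivial for $N<128$, so assume $N\ge128$. Put
$$w=N^{-1/(2s+3)}\le\tfrac12,\qquad\delta=w^{s+1}=(wN)^{-1/2}.$$
Then $n^{-1/3}\le w$ and $N^{-1/2}\le\delta$.

**Reduction to a pair.** Fix a pair $(\mu,z)$ with $\mu=P_X$, and let $\epsilon=\mathbb E|\eta(X)/\pi-z(X)|$. Replacing $P$ by this pair changes each $M(\theta(S))$ by at most $C\epsilon$. From now on, $\theta$ refers to $(\mu,z)$ and $\hat\theta$ to $(\hat\mu,\hat z)$.

Couple the observed labels of the second half with labels drawn from the pair, so that each differs with probability $\pi\epsilon$. Let $\tilde z$ and $e$ be as in Lemma 14 for the latter labels, and put $\Xi=\int|\hat z-\tilde z|\,d\hat\mu\le B$.

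The isotonic regression map $\mathcal T$ preserves order and sums. Since $|\mathcal Ty-\mathcal Ty'|\le\mathcal T(y\vee y')-\mathcal T(y\wedge y')$, it is an $\ell_1$ contraction. Thus $\mathbb E\int|g-\tilde z|\,d\hat\mu\le\epsilon$. Step 3 moves $g$ by exactly $|\rho-1|$ in $L^1(\hat\mu)$, and
$$|\rho-1|\le\int|g-\tilde z|\,d\hat\mu+\Big|\int e\,d\hat\mu\Big|+\Big|\int z\,d(\hat\mu-\mu)\Big|.$$
By Lemma 14(a), $\mathbb E\,\Xi\le2\epsilon+CN^{-1/2}$.

**Decomposing the regret.** Let $S^*$ be a best set for $(\mu,z)$. It depends only on the first half of the sample. Let $h$ and $\hat h$ be the largest masses of a point outside $H$ under $\mu$ and $\hat\mu$. We have $|H|\le n^{1/3}$, and DKW gives $\|h\|_2,\|\hat h\|_2\le Cn^{-1/3}$.

By Lemma 13(a) and the optimality of $\hat S$, the regret is at most
$$Ch^s+\sum_{S\in\{S^*,\hat S\}}|M(\hat\theta(S))-M(\theta(S))|.$$
Write $\hat\theta(S)-\theta(S)=V_S+E_S\psi'$, where
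$$V_S=\int_S\psi(z)\,d(\hat\mu-\mu),\qquad E_S=\int_S(\hat z-z)\,d\hat\mu.$$
For each of the two sets, take $\ell,K,S_0,t,\Delta$ from Lemma 13, applied to the pair for which that set is best. Expanding by (1) at $\theta(S^*)$ or at $\hat\theta(\hat S)$, respectively, bounds each summand by
$$\ell'|E_S|+C|E_S|^s+C|V_S|^s+\Big|\int_S\ell(z)\,d(\hat\mu-\mu)\Big|.\tag{4}$$

**Error from the labels.** Define
$$\Lambda=\sup_U\Big|\int_Ue\,d\hat\mu\Big|+\Big(\frac1w\sum_x\hat\mu\{x\}^2e(x)^2\Big)^{1/2}+\sup_t\int(|e|-w|z-t|)_+\,d\hat\mu.$$
The three parts of Lemma 14 give $\|\Lambda\|_2\le C\delta$. By Cauchy–Schwarz, the middle term bounds $\int_K|e|\,d\hat\mu$ whenever $|K|\le1/w$. Since $S_0$ agrees with an upper set outside $K$,
$$|E_{S^*}|\le\Xi+\Lambda+w\int_{S^*\triangle S_0}|z-t|\,d\hat\mu.$$
Given $H$, the last integral has mean $\Delta$ and variance at most $B^2/n$.

For $\hat S$, use $|z-t|\le|\hat z-t|+|\hat z-\tilde z|+|e|$ and $w\le1/2$ to obtain
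$$|e|\le2(|e|-w|z-t|)_++2w|\hat z-t|+|\hat z-\tilde z|.$$
Integrating this over $\hat S\triangle S_0$ gives, in the same way, $|E_{\hat S}|\le2(\Xi+\Lambda+w\Delta)$.

For both sets, Lemma 13(b) yields $\|\Delta\|_2\le Cw$ and $\mathbb E[\ell'\Delta]\le Cw^s$. Since $2s\ge s+1$,
$$\mathbb E\big[\ell'|E_S|+|E_S|^s\big]\le C(\epsilon+\delta+w^{s+1}+w^{2s})\le C(\epsilon+\delta).$$

**Error from the masses.** Condition on $H$. Put $p_x=\mu\{x\}$ and $q_x=\hat\mu\{x\}-p_x$. Points of $H$ with $p_x=0$ have $q_x=0$ almost surely and can be ignored. Let
$$\Gamma=\sup_U|(\hat\mu-\mu)(U\setminus H)|+\sup_U|(\hat\mu-\mu)(U\cap H)|.$$
DKW gives $\|\Gamma\|_2\le Cn^{-1/2}$. By the layer-cake formula, the integral of a bounded monotone function $\phi$ against $\hat\mu-\mu$, over $H$ or over any $U\setminus H$, is at most $3\Gamma\sup|\phi|$ in absolute value. Consequently,
$$\|V_S\|_2\le C\Big\|\Gamma+\sum_{x\in H}|q_x|\Big\|_2\le C\Big(n^{-1/2}+\sum_{x\in H}\sqrt{p_x/n}\Big)\le Cn^{-1/3}.$$
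So the third term of (4) has expectation at most $Cn^{-s/3}$.

The functions $\ell(z)$ and $\ell(z)_+$ are monotone. The last term of (4) is therefore at most
$$C\Gamma+\sum_{x\in H}|q_x|r_x,\qquad r_x:=\ell(z(x))_+-1_S(x)\ell(z(x))\in[0,C].$$
Points with $|q_x|>p_x/2$ contribute at most $C\sum_{x\in H}q_x^2/p_x$, whose expectation is at most $C|H|/n\le Cn^{-2/3}$.

At the remaining points, $|q_x|\le\hat\mu\{x\}$ and $\hat\mu\{x\}\in[p_x/2,3p_x/2]$. For either set, Lemma 13(c) gives
$$r_x\le C\big(p_x^{s-1}+|e(x)|+|\hat z(x)-\tilde z(x)|\big).$$
Multiply by $|q_x|$, sum over these points, and take expectations.

- The first term contributes at most $Cn^{-1/2}\sum_{x\in H}p_x^{s-1/2}\le Cn^{-1/2}|H|^{(3/2-s)_+}\le C(n^{-1/2}+n^{-s/3})$.
- The second contributes at most $C|H|(nN)^{-1/2}\le CN^{-1/2}$, by Lemma 14(b).
- The third contributes at most $C\,\mathbb E\,\Xi$.

The expected regret is thus at most $C(n^{-s/3}+\delta+\epsilon)$. Taking the infimum over $z$ completes the proof. ∎

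## Appendix B: Lower Bounds

We use a standard information inequality, in the style of Russo and Zou (2016).

**Lemma 15.** *Let $\omega$ be uniform on $\{\pm1\}^m$, and let $\chi\in[-1,1]^m$ be a possibly randomized function of $n$ samples from $P_\omega$. If $n\,\mathrm{KL}(P_\omega\|\bar P)\le I$ for some $\bar P$ and all $\omega$, then*
$$\mathbb E|\langle\omega,\chi\rangle|\le\sqrt{2m(I+\log2)}.$$

*Proof.* If the data came from $\bar P$, they would be independent of $\omega$, and so $\mathbb Ee^{y|\langle\omega,\chi\rangle|}\le2e^{y^2m/2}$. The variational formula for KL divergence then gives $y\,\mathbb E|\langle\omega,\chi\rangle|\le I+\log2+y^2m/2$ under the true law. Optimize over $y>0$. ∎

We specify a discrete distribution by giving each atom $x$ its vector
$$\big(\mathbb P[X=x\mid Y=0],\ \mathbb P[X=x\mid Y=1]\big).$$
These vectors sum to $(1,1)$, and $\theta(S)$ is their sum over $S$. An atom whose vector has slope $y$ has $\eta/\pi=y/(1-\pi+\pi y)\le\max(1,y)$. Hence the distribution belongs to $\mathcal P(\pi,B)$ if the slopes are nondecreasing along $\mathcal X$ and at most $B_0$. We bound KL divergences by $\chi^2$ divergences.

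Constants in this appendix depend only on $M$, the contact and $B_0$. The integer $m$ exceeds a sufficiently large constant, and $L$ is the Lipschitz constant of $M$.

### B.1 The Common Construction

By (C1), (C2) and continuity, on a neighborhood of $[-1,1]$ we have
$$c_1|\tau|^s\le-G(\tau,0)\le c_2|\tau|^s.\tag{5}$$
Fix $\lambda\in(0,1/4]$ with $c_2\lambda^s\le c_12^{-s-1}$, and put $\tau_0=-\lambda/m$.

Use atoms $x_0\prec x_1\prec\dots\prec x_{2m+1}$. The top atom $x_{2m+1}$ has vector $\theta^\star+(\tau_0-1)a$. The middle atoms $x_1,\dots,x_{2m}$ have vectors $\alpha_ia+(0,\sigma_i)$, where
$$\alpha_i=1/m+O(m^{-2}),\qquad\sigma_i=O(m^{-2}),\qquad\sum_i\alpha_i=2,\qquad\sum_i\sigma_i=0.$$
The bottom atom $x_0$ takes the remaining mass. For large $m$, the top slope is the largest and is below $B_0$, and the bottom slope is the smallest.

Call $S$ *regular* if it contains the top atom and omits the bottom one. A regular set whose middle atoms are indexed by $J$ has coordinates
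$$(\tau,\sigma)=\Big(\tau_0-1+\sum_{i\in J}\alpha_i,\ \sum_{i\in J}\sigma_i\Big).$$
For any other set, $\theta(S)$ lies within $O(1/m)$ of one of three fixed segments parallel to $a$. These segments lie in the region of (C1) and miss $\theta^\star$. Therefore
$$M(\theta(S))\le M(\theta^\star)-c\quad\text{for every irregular }S.\tag{6}$$

Finally, put $\chi_j=1_S(x_{2j-1})-1_S(x_{2j})$ and $Z=\langle\omega,\chi\rangle$.

### B.2 Proof of Theorem 10(a)

Define $P_\omega$ by
$$\sigma_i=0,\qquad\alpha_{2j-1}=\frac1m+\frac{\lambda\omega_j}{m^2},\qquad\alpha_{2j}=\frac1m-\frac{\lambda\omega_j}{m^2}.$$
All middle slopes are equal, so $\eta$ is nondecreasing and does not depend on $\omega$. A regular set with $m+k$ middle atoms has $\sigma=0$ and
$$\tau=\frac km-\frac\lambda m\Big(1-\frac Zm\Big).$$

Choosing the heavier atom of each couple gives $\tau=0$, and hence the value $M(\theta^\star)$. This is also the stochastic optimum. Indeed, (5) covers the middle edge of the ROC curve, and the outer edges lie within $O(1/m)$ of those of the contact path, where (C1) applies.

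Every regular set has $|\tau|\ge(\lambda/m)(1-|Z|/m)$. For $k\ne0$, this follows from $|\tau|\ge(1-2\lambda)/m$. By (5) and (6), every set therefore has regret at least
$$cm^{-s}(1-|Z|/m)^s\ge cm^{-s}(1-2|Z|/m).$$

Let $\bar P$ correspond to $\omega=0$. Then $\mathrm{KL}(P_\omega\|\bar P)\le m^{-2}$. Take $m=\lceil An^{1/3}\rceil$ for a large constant $A$. Lemma 15 gives $\mathbb E|Z|\le m/4$ for every learner, so the average regret is at least $cn^{-s/3}$. ∎

### B.3 Proof of Theorem 10(b)

Put $\kappa=G_\tau(\tau_0,0)/G_\sigma(\tau_0,0)$. By (C3), $\kappa\asymp m^{1-s}$. Fix a constant $\gamma\in(0,1/4]$ small enough that $L\kappa\gamma/m\le\frac12c_1(2m)^{-s}$. Define
$$\beta_i=\frac{\gamma(2m+1-2i)}{2m^3},\qquad\epsilon=\frac{\kappa\gamma}{8m^3},\qquad\epsilon_{2j-1}=-\epsilon_{2j}=\epsilon\omega_j.$$
Let $P_\omega$ have $\alpha_i=1/m+\beta_i$ and $\sigma_i=-\kappa\beta_i+\epsilon_i$, and let $\bar P$ correspond to $\omega=0$. The law of $X$ given $Y=0$ does not depend on $\omega$.

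**The ranking is correct.** The slope of a middle atom increases with $\sigma_i/\alpha_i$. Consecutive values of $\beta_i$ decrease by $\gamma/m^3$, so consecutive values of $-\kappa\beta_i/\alpha_i$ increase by at least $\kappa\gamma/(2m^2)$. Meanwhile $|\epsilon_i|/\alpha_i\le2m\epsilon=\kappa\gamma/(4m^2)$. The slopes are therefore nondecreasing for every $\omega$.

**No set is better than $(\tau_0,0)$ under $\bar P$.** Put $M_0=M(\theta^\star)+G(\tau_0,0)$. We claim that every set has value at most $M_0$ under $\bar P$. For irregular sets, this follows from (6). A regular set with $m+k$ middle atoms has
$$(\tau,\sigma)=(\tau_0+k/m+\beta_J,\ -\kappa\beta_J),\qquad\beta_J:=\sum_{i\in J}\beta_i,\qquad|\beta_J|\le\gamma/m.$$

If $k\ne0$, then $|\tau|\ge1/(2m)$. By (5) and the choices of $\gamma$ and $\lambda$,
$$G(\tau,\sigma)\le-c_1(2m)^{-s}+L\kappa\gamma/m\le-\tfrac12c_1(2m)^{-s}\le G(\tau_0,0).$$

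If $k=0$, the displacement from $(\tau_0,0)$ has length $O(1/m)$ and is orthogonal to the nonzero vector $\nabla G(\tau_0,0)$. Suppose $G$ were larger at the displaced point. It would then also be larger slightly below that point. Quasiconcavity would force a nonnegative derivative at $(\tau_0,0)$ toward the lower point, contradicting $G_\sigma>0$. This proves the claim.

Passing from $\bar P$ to $P_\omega$ adds $(0,\epsilon Z)$ to $\theta(S)$. Hence, under $P_\omega$,
$$M(\theta(S))\le M_0+L\epsilon|Z|\quad\text{for all }S.\tag{7}$$

**Knowing $\omega$ gives a gain.** Take the regular set that contains, from each couple, the atom with $\epsilon_i=+\epsilon$. It has $k=0$ and $Z=m$. The averages of $\beta_i$ over the couples sum to zero, so $|\beta_J|\le\gamma/(2m^2)$.

Its displacement from $(\tau_0,0)$ is $(\beta_J,\ -\kappa\beta_J+m\epsilon)$. This has length $O(m^{-2})$, so it stays in the wedge of (C3). Since $m\epsilon\asymp m^{-s-1}$, Taylor's theorem gives
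$$\sup_SM(\theta(S))\ge M_0+G_\sigma(\tau_0,0)\,m\epsilon-O(m^{2-s}m^{-4})\ge M_0+c_3m\epsilon.\tag{8}$$

**The gain cannot be learned.** Only the positive-class masses of the middle atoms depend on $\omega$, and each is of order $1/m$. Thus
$$n\,\mathrm{KL}(P_\omega\|\bar P)\le Cn\pi\,m^2\epsilon^2\le Cn\pi\,m^{-2s-2}.$$
Take $m=\lceil A(n\pi)^{1/(2s+3)}\rceil$ for a large constant $A$. Lemma 15 gives $\mathbb E|Z|\le c_3m/(2L)$. By (7) and (8), the average regret is at least $c_3m\epsilon/2\ge c(n\pi)^{-(s+1)/(2s+3)}$. ∎

## Appendix C: Proof of the Dichotomy

Throughout this appendix, $M$ satisfies the assumptions of Theorem 3.

**Lemma 16.** *Suppose that, for some $P\in\mathcal P_\pi$, no upper set is optimal among stochastic classifiers. Then $M$ has a contact of order $2$.*

*Proof.* **Reduction to three edges.** By [SK, Theorem 3], the stochastic optimum $M^*$ is attained on the ROC curve of $P$, the concave curve traced by stochastic thresholds. By assumption, a maximizer lies strictly inside a maximal straight piece $[p,q]$, where $p=\theta(\{\eta>t\})$ and $q=\theta(\{\eta\ge t\})$ for some $t$. Moreover, $M<M^*$ at $p$, $q$, $(0,0)$ and $(1,1)$. By monotonicity, the piece is neither horizontal nor vertical.

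Move $p$ and $q$ slightly inward to $p'$ and $q'$, so that $M<M^*$ on $[p,p']$ and on $[q',q]$. Both new points lie in the open unit square.

The chord from $(0,0)$ to $p'$ contains no maximizer. Indeed, since $\partial_vM>0$, a maximizer inside the chord would lie on the ROC curve. Concavity would then put the whole chord on the curve. This forces $p=(0,0)$ and contradicts the choice of $p'$. The same argument applies to the chord from $q'$ to $(1,1)$.

So, on the path through $(0,0),p',q',(1,1)$, the maximum of $M$ over the middle edge strictly exceeds its maximum over the outer edges. This property survives small perturbations. Raise $p'$ and $q'$ by the same small amount. The line through them now passes strictly above $(0,0)$ and $(1,1)$, so the three slopes are positive, finite and strictly decreasing.

**Making the contact nondegenerate.** Parametrize the middle edge affinely as $\vartheta(y)$ for $y\in[-1,1]$. For small $\epsilon>0$, let $y_1$ maximize $M(\vartheta(y)+(0,\epsilon y^2))$. Then $y_1\in(-1,1)$. Let $\theta^\star=\vartheta(y_1)+(0,\epsilon y_1^2)$.

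Replace the middle edge by the tangent to this parabola at $\theta^\star$, namely
$$y\mapsto\vartheta(y)+\big(0,\ \epsilon y^2-\epsilon(y-y_1)^2\big).$$
Since $\partial_vM\ge c>0$ nearby, we have $M\le M(\theta^\star)-c\epsilon(y-y_1)^2$ on the new edge. The edge has moved by $O(\epsilon)$, so the properties of the first step persist. By monotonicity and $\partial_vM(\theta^\star)>0$, the point $\theta^\star$ is the unique maximizer on or below the path.

Now shorten the middle edge so that $\theta^\star$ is its midpoint. This lowers the path and keeps the slopes strictly decreasing, so (C1) holds.

At the origin, $G_\tau=0$, $G_{\tau\tau}<0$ and $G_\sigma>0$. This gives (C3) and the growth condition in (C2). For large $A$, the matrix $\nabla^2G-A\,\nabla G\,\nabla G^\top$ is negative definite at the origin. Hence $-e^{-AG}$ is concave nearby, and $G$ is quasiconcave there. ∎

*Proof of Theorem 3.* Suppose first that the hypothesis of Lemma 16 holds. Consider the three-atom distribution whose vectors are the edges of the contact path. A stochastic classifier attains the unique optimal point $\theta^\star$, and none of the eight subsets of atoms does. So $M$ benefits from randomization. Theorems 7 and 10(b), with $s=2$ and $B=1/\pi$, give $\mathcal R_n^{\rm det}\asymp n^{-3/7}$.

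Otherwise, every $P\in\mathcal P_\pi$ has an upper set that is optimal among stochastic classifiers, so $M$ does not benefit from randomization. The argument of Appendix A.1, restricted to upper sets, gives $\mathcal R_n^{\rm det}=O(n^{-1/2})$.

For the matching lower bound, take three atoms with vectors $(1-b,0)$, $(b,1-y)$ and $(0,y)$, in increasing order. A set that omits the middle atom has value at most $M(0,y)$. A set that contains it has value at most $M(b,1)$. Both values are attained.

By continuity and strict monotonicity, there are $b,y_0\in(0,1)$ with $M(0,y_0)=M(b,1)$. For the two distributions with $y=y_0\pm cn^{-1/2}$, the correct decisions on the middle atom are opposite. A wrong decision costs order $n^{-1/2}$, because $\partial_vM(0,y_0)>0$. The KL divergence between the two samples is $O(c^2)$. For small $c$, Le Cam's two-point inequality gives $\mathcal R_n^{\rm det}=\Omega(n^{-1/2})$. ∎
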